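# Rooted k Node-Disjoint Hop-Constrained Survivable Networks: Minimum Size and Partition Facets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A root has to be joined to each of $p$ destinations by $k$ node-disjoint paths of at most $L$ hops, and every link is available. We ask how many links are needed. For $k=2$ the answer is known to be $p+\lceil p/L\rceil$. We determine it exactly for all $k\ge3$, $L\ge3$ and $p\ge10^5kM$, where $M=M(k,L)$ is given by an explicit recurrence. In this range it is $kp/2+\lceil p/M\rceil$ when $k$ is even. When $k$ is odd it is $\lceil kp/2+p/M\rceil$ or one more, and we determine which. The lower bound holds for every $p$ and gives rooted partition inequalities for all $k,L\ge3$. For rooted instances on complete graphs with $p\ge10^5kM$, we give a necessary and sufficient condition for the inequality that isolates every destination to define a facet.

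*Keywords:* Survivable network, node-disjoint paths, hop constraint, rooted partition inequality, facet, extremal graph

## 1. Introduction

Let $G=(N,E)$ be a simple undirected graph with edge weights, $D$ a set of pairs of nodes, and $k,L$ two integers. The $k$ node-disjoint hop-constrained network design problem ($k$NHNDP) asks for a lightest edge set containing, for each pair of $D$, $k$ internally node-disjoint paths of at most $L$ edges. The problem is *rooted* if $D=\{\{s,t_1\},\dots,\{s,t_p\}\}$. In that case $s$ is the root, the $t_i$ are the destinations, and any other node is a Steiner node.

We write $P_k(G,L)$ for the convex hull of the incidence vectors $x^F$ of the solutions $F$, and $x(F)$ for $\sum_{e\in F}x(e)$. The set of edges at a node $v$ is $\delta(v)$. For a partition $(V_0,\dots,V_p)$ of $N$, the set of edges joining different classes is $\delta(V_0,\dots,V_p)$. The partition is *rooted* if there are nodes $s\in V_0$ and $t_i\in V_i$ with $\{s,t_i\}\in D$ for $i=1,\dots,p$.

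For two edge-disjoint paths, Huygens, Labbé, Mahjoub and Pesneau [9] solve the rooted problem on a complete graph with unit weights. They also introduce the rooted partition inequalities
$$x(\delta(V_0,\dots,V_p))\ge p+\lceil p/L\rceil. \tag{1.1}$$
Diarrassouba, Kutucu and Mahjoub [3, Theorem 1] observe that the same networks solve the node-disjoint problem. For $L=3$, they show that (1.1) defines a facet when $V_1,\dots,V_p$ are singletons and $3\nmid p$ [3, Theorem 19]. The polytope for general $k$ and $L\le4$ is studied in [5], and the edge-disjoint polytope in [4].

In extremal graph theory, the closest questions concern all pairs of nodes. Bollobás and Harary [2] study sparsest graphs of given diameter and connectivity. Faudree, Gould and Powell [7] bound the size of graphs in which every two nodes are joined by several short disjoint paths.

We ask what replaces $p+\lceil p/L\rceil$ when $k\ge3$ and $L\ge3$. We know of no earlier determination of this number. The natural linear relaxation does not detect the hop limit here. Indeed, on $K_{p+1}$ with $p\ge k$, the vector with all entries $k/p$ satisfies the cut and path-cut inequalities and their node versions, because each pair is joined by $p$ disjoint paths of length at most two. Its value is just the degree bound $k(p+1)/2$.

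From now on $k\ge3$ and $L\ge3$. Define
$$\tau_1=0,\qquad \tau_{m+1}=(k-1)\tau_m+1-\frac{k-2}{2}\,\tau_{\lceil m/2\rceil},\qquad M=2+(k-1)\tau_{L-1}. \tag{1.2}$$
For example, $M=k+1$ when $L=3$, and $M=k^2-k+2$ when $L=4$.

**Theorem 1.** *Consider the rooted $k$NHNDP on a complete graph with unit weights, $p\ge10^5kM$ destinations and any number of Steiner nodes. Its optimal value is the integer $f(p)$ defined in (2.2) below. If $k$ is even, then*
$$f(p)=\frac{kp}{2}+\Big\lceil\frac pM\Big\rceil .$$
*If $k$ is odd, then $f(p)-\lceil kp/2+p/M\rceil\in\{0,1\}$.*

The value is the same if the paths need only be edge-disjoint. It is also the same under the still weaker requirement, of the kind studied in [8], that every destination remain within $L$ hops of the root after any $k-1$ edges fail.

Two classical ideas enter the proof. Paths are relaxed to non-backtracking walks, as in proofs of the Moore bound [1], and the construction uses an exchange step in the manner of Erdős and Sachs [6].

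Section 2 proves the lower bound in the form of a valid inequality. Section 3 constructs networks that attain it. Section 4 gives the facet condition, Section 5 lists some numerical values, and Section 6 concludes.

## 2. Valid Inequalities

We use the abbreviations
$$q=k-2,\qquad h=k-1,\qquad \omega_m=1+q\tau_m/2,\qquad W=\omega_{L-1}.$$

### 2.1. The Right-Hand Side

Let $d\ge1$ be an integer and $\varepsilon\in\{0,1\}$. Define
$$a_0=0,\quad a_1=d-\varepsilon,\quad a_{i+1}=ha_i+d-b_{2i+1-L}-b_{2i+2-L}\quad(1\le i\le L-2), \tag{2.1}$$
where
$$b_j=0\ \ (j\le0),\qquad b_1=\lceil ha_1/2\rceil,\qquad b_j=\lceil(qa_j+d)/2\rceil\ \ (j\ge2).$$
This is well defined because $2i+2-L\le i$. Put $\Phi_\varepsilon(d)=a_{L-1}$.

In what follows, $d$ will be the amount by which the degree sum of a network exceeds $kp$, and $a_i$ will bound the number of destinations within $i$ hops of the root. The case $\varepsilon=1$ corresponds to networks in which some destination has degree greater than $k$. Set
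$$d(p)=\min\{d\ge1:\ d\equiv kp \ (\mathrm{mod}\ 2),\ \Phi_0(d)\ge p\},\qquad f(p)=\frac{kp+d(p)}2. \tag{2.2}$$

**Lemma 2.** *We have $M\le3h^{L-2}$, and for every $d\ge1$,*
$$\frac{Md}{2}-\frac M4<\Phi_0(d)\le\frac{Md}2,\qquad \Phi_1(d)\le\frac{Md}2 .$$
*If $k$ and $d$ are even, then $\Phi_\varepsilon(d)=Md/2-\varepsilon W$.*

**Proof.** Recurrence (1.2) can be written as
$$\tau_m-\tau_{m-1}=2\omega_{m-1}-\omega_{\lfloor m/2\rfloor}\qquad(m\ge2). \tag{2.3}$$
By induction, $\tau$ and $\omega$ are increasing and $\tau_m-\tau_{m-1}\ge\omega_{\lfloor m/2\rfloor}$. Hence
$$\sum_{m=2}^{L-1}\omega_{\lfloor m/2\rfloor}\le\tau_{L-1}<M/2. \tag{2.4}$$
Also $\tau_{m+1}\le h\tau_m+1$. This gives $\tau_{L-1}\le2h^{L-3}$ and $M\le3h^{L-2}$.

Put $n_i=a_i-a_{i-1}$, $\sigma_i=qa_i+d$ and $\theta_j=2b_j-\sigma_j$. Then (2.1) reads
$$n_{i+1}=\sigma_i-b_{2i+1-L}-b_{2i+2-L}. \tag{2.5}$$
Multiply (2.5) by $\omega_{L-i-1}$, sum over $1\le i\le L-2$, and add $Wn_1=W(d-\varepsilon)$. Each $b_j$ with $1\le j\le L-2$ occurs once, with multiplier $\omega_{\lfloor(L-j)/2\rfloor}$. Using (2.3), we get
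$$\sum_{i=1}^{L-1}\omega_{L-i}n_i=W(d-\varepsilon)+\frac12\sum_{j=1}^{L-2}\sigma_j(\tau_{L-j}-\tau_{L-j-1})-\frac12\sum_{j=1}^{L-2}\theta_j\,\omega_{\lfloor(L-j)/2\rfloor}.$$
By summation by parts and $\tau_1=0$, the middle term on the right equals $d\tau_{L-1}/2+\sum_{i=1}^{L-1}(\omega_{L-i}-1)n_i$. Since $W+\tau_{L-1}/2=M/2$, it follows that
$$\Phi_\varepsilon(d)=\frac{Md}2-\varepsilon W-\frac12\sum_{j=1}^{L-2}\theta_j\,\omega_{\lfloor(L-j)/2\rfloor}.$$
Here $\theta_1\in\{-\varepsilon,1-\varepsilon\}$, and $\theta_j\in\{0,1\}$ for $j\ge2$. The stated bounds follow from (2.4) and the monotonicity of $\omega$. If $k$ and $d$ are even, every $\theta_j$ is even and therefore zero. ■

Let $d_0$ be the least integer with $d_0\ge2p/M$ and $d_0\equiv kp \pmod 2$. Lemma 2 gives $d(p)\in\{d_0,d_0+2\}$, with $d(p)=d_0$ when $k$ is even. This proves the two descriptions of $f(p)$ in Theorem 1, for every $p\ge1$.

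### 2.2. Admissible Multigraphs

Consider a multigraph, with loops allowed, whose nodes are a root $s$ and $p$ *terminals*. Each edge gives two opposite *darts* $g$ and $\bar g$. The degree of a node is the number of darts leaving it. A walk is *non-backtracking* if no dart $g$ is immediately followed by $\bar g$.

Let $\lambda(g)$ be the least length of a non-backtracking walk that starts with $g$ and ends at $s$, or $\infty$ if there is none. Call $g$ *good* if $\lambda(g)\le L$. The multigraph is *admissible* if at least $k$ good darts leave each terminal.

It is *0-normal* if all terminals have degree $k$. It is *1-normal* if one terminal, adjacent to $s$, has degree $k+1$ and all others have degree $k$.

**Lemma 3.** *For every admissible multigraph $H$ there is an admissible 0-normal multigraph with the same numbers of terminals and edges. If a terminal of $H$ has degree greater than $k$, there is also an admissible 1-normal one.*

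**Proof.** Let $v$ be a terminal of degree greater than $k$, and let $g$ be a dart leaving $v$ with $\lambda(g)$ largest. At least $k$ other darts leaving $v$ are good.

We claim that each dart $e\ne g$ with $\lambda(e)<\infty$ starts a non-backtracking walk to $s$ of length $\lambda(e)$ that avoids $g$. This is clear if $e$ enters $s$. Otherwise $\lambda(e)-1$ is the minimum of $\lambda(e')$ over the darts $e'\ne\bar e$ leaving the head of $e$. If that head is $v$, there are at least two such darts. So in all cases some $e'\ne g$ attains the minimum, and the claim follows by induction on $\lambda(e)$.

Now move the tail of $g$ from $v$ to $s$. Each walk from the claim survives if we stop it after its first use of $\bar g$. Thus the multigraph remains admissible. The degree of $v$ falls by one, and the other terminals keep their degrees. Repeating this step gives a 0-normal multigraph.

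For the second assertion, modify the last step. Some terminal $u$ is joined to $s$ by an edge other than that of $g$: take the last edge of one of the above walks from $v$. Move the tail of $g$ to $u$ instead of $s$. After its first use of $\bar g$, a walk now continues along $us$. Its length does not increase, since $\bar g$ was not its last dart before. The result is admissible and 1-normal. ■

**Lemma 4.** *If an admissible $\varepsilon$-normal multigraph has $p$ terminals and $(kp+d)/2$ edges, then $p\le\Phi_\varepsilon(d)$.*

**Proof.** The root has degree $d-\varepsilon$. Call the distance of a node from $s$ its *depth*, and let $A_i$ be the number of terminals of depth at most $i$.

All depths are at most $L$, and at most one dart leaving a terminal is not good. A terminal of depth $L$ would have $k$ good darts to terminals of depth $L-1$, and none of their opposites would be good. Hence $A_{L-1}=p$.

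Fix a breadth-first spanning tree rooted at $s$. The *span* of an edge is one plus the sum of the depths of its ends. Let $\mu_t$ be the number of non-tree edges of span at most $t$.

Let $1\le i\le L-2$. The degrees of the nodes of depth at most $i$ sum to $kA_i+d$. Tree edges contribute $A_i+A_{i+1}$ to this sum. A non-tree edge contributes two if its span is at most $2i+1$, one if its span is $2i+2$, and zero otherwise. Therefore
$$A_{i+1}=hA_i+d-\mu_{2i+1}-\mu_{2i+2}. \tag{2.6}$$

Next we show that
$$2\mu_{L+1}\ge qA_1+d-\varepsilon,\qquad 2\mu_{L+j}\ge qA_j+d\quad(2\le j\le L-2). \tag{2.7}$$
Fix $j$ with $1\le j\le L-2$. For each good dart leaving a terminal of depth at most $j$, take a shortest non-backtracking walk to $s$ starting with that dart. Let $K$ be the union of these walks and of all edges having an end of depth less than $j$.

The $t$-th edge of such a walk has span at most $(j+t-1)+(L-t)+1=L+j$. The other edges of $K$ have span at most $2j\le L+j$. So the cycle rank of $K$ is at most $\mu_{L+j}$. As $K$ is connected, twice its cycle rank equals
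$$\deg_K(s)+\sum_{v\in K,\ v\ne s}(\deg_K(v)-2).$$
Every summand is nonnegative, because the walks do not backtrack. Each terminal of depth at most $j$ contributes at least $q$, and $\deg_K(s)=d-\varepsilon$. If $\varepsilon=1$ and $j\ge2$, the terminal of degree $k+1$ contributes $q+1$. This proves (2.7).

We now compare with (2.1). Put $\Delta_i=a_i-A_i$ for $i\ge1$, and $\Delta_i=0$ for $i\le0$. By (2.7) and integrality, $b_j-\mu_{L+j}\le\lceil q\Delta_j/2\rceil$ for all $j\le L-2$. Subtracting (2.6) from (2.1), and writing $j=2i+2-L$, we obtain
$$\Delta_{i+1}\ge h\Delta_i-\lceil q\Delta_{j-1}/2\rceil-\lceil q\Delta_j/2\rceil. \tag{2.8}$$

Consider the statement
$$(S_i):\qquad \Delta_{i-1}=\Delta_i=0\quad\text{or}\quad 0\le\Delta_{i-1}<\Delta_i .$$
It holds for $i\le1$, since $A_1\le d-\varepsilon$. Suppose it holds up to some $i$ with $1\le i\le L-2$. As $j\le i$, statement $(S_j)$ shows that the two ceilings in (2.8) sum to at most $q\Delta_j$. This is immediate if $\Delta_j=0$. Otherwise one of $q(\Delta_j-1)$ and $q\Delta_j$ is even, so the sum is at most $(q(2\Delta_j-1)+1)/2\le q\Delta_j$. Hence
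$$\Delta_{i+1}\ge\Delta_i+q(\Delta_i-\Delta_j)\ge\Delta_i\ge0 .$$
If $i\le L-3$, then $j<i$, and $(S_{i+1})$ follows. For $i=L-2$ we obtain $\Delta_{L-1}\ge0$, which is the assertion. ■

### 2.3. Rooted Partition Inequalities

**Theorem 5.** *For every graph $G$, demand set $D$ and rooted partition $(V_0,\dots,V_p)$ with $p\ge1$, the inequality*
$$x(\delta(V_0,\dots,V_p))\ge f(p) \tag{2.9}$$
*is valid for $P_k(G,L)$. More generally, it holds for $x^F$ whenever every $t_i$ remains within $L$ hops of $s$ in $F$ after the deletion of any set of at most $k-1$ edges.*

**Proof.** Let $F$ have the latter property, as every solution does. Contract each class of the partition and discard the edges inside classes. We get a multigraph $H$ with root $V_0$ and $p$ terminals.

Suppose that fewer than $k$ good darts leave $V_i$, and delete their edges. A path of length at most $L$ from $t_i$ to $s$ remains in $F$. Its image contains a path from $V_i$ to $V_0$, whose first dart is good and has not been deleted. This contradiction shows that $H$ is admissible.

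Write $|E(H)|=(kp+d)/2$. By Lemmas 3 and 4, $\Phi_0(d)\ge p$. Hence $d\ge d(p)$. ■

## 3. Construction of Optimal Networks

**Theorem 6.** *Let $\varepsilon\in\{0,1\}$ and $d\ge2\cdot10^5k$. Let $p$ satisfy $kp\equiv d\pmod2$ and $0\le\Phi_\varepsilon(d)-p\le4h^{L-2}$. Then there is a simple graph with a root $s$, $p$ terminals and $(kp+d)/2$ edges in which every terminal has $k$ node-disjoint paths to $s$ of length at most $L$.*

*If $\varepsilon=1$, the graph and the paths can be chosen with the following further property. There is an edge $uw$ between two terminals, $w$ is not adjacent to $s$, and every chosen path that uses $uw$ ends with $w,u,s$.*

We describe the construction, check that it gives the required graph, and then show that it can be carried out. Put $r=\Phi_\varepsilon(d)-p$.

### 3.1. The Procedure

Each terminal $v$ has a *level* $\ell(v)$ and a *descent* $Q_v$, which is a path of length $\ell(v)$ from $v$ to $s$. The descents form a tree. The *colour* $c(v)$ is the last terminal on $Q_v$, so all terminals on a descent have the same colour.

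Each terminal also has a list of paths to $s$, called its *routes*, one of which is $Q_v$. Let $C(v)$ be the set of colours of the terminals on these routes. A terminal with $t$ routes has $k-t$ free *slots*.

Start with $d-\varepsilon$ terminals of level 1, each joined to $s$. If $\varepsilon=1$, add a terminal $w$ of level 2, joined to one of them, $u$. Each of these $d$ terminals has its descent as its only route, and so has $h$ slots.

Two terminals $y,z$ are *compatible* if $c(y)\notin C(z)$ and $c(z)\notin C(y)$. If they are compatible and both have a free slot, we may add an *ear* between them. This is a path $y=v_0,v_1,\dots,v_m=z$ whose inner nodes are new terminals. We update the data as follows.

- Each $v_t$ with $t\ge1$ receives the route that follows the ear to $y$ and then $Q_y$.
- Each $v_t$ with $t\le m-1$ receives the route that follows the ear to $z$ and then $Q_z$.
- The descent of an inner node is the shorter of its two routes, with ties going to $y$. Thus $\ell(v_t)=\min\{\ell(y)+t,\ \ell(z)+m-t\}$.

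An ear uses one slot at each end and creates $q$ slots at each inner node. It adds the single colour $c(z)$ to $C(y)$, and $c(y)$ to $C(z)$. Each inner node starts with $C(v_t)=\{c(y),c(z)\}$.

For $i=1,\dots,L-1$, *stage $i$* consists of three steps.

1. Join the free slots of level $i$ in pairs by *regular* ears of length $L-i$, until at most one is left.
2. If $i=L-2$, replace $r$ of these ears by single edges, discarding their middle nodes.
3. If $i\le L-2$ and a slot of level $i$ is left, join it to a terminal of level $i+1$ by an *exceptional* ear of length $L-i-1$.

The nodes created in stage $i$ have levels between $i+1$ and $L-1$.

### 3.2. Feasibility and Size

**Lemma 7.** *Throughout the procedure, the graph is simple and the routes of each terminal are internally node-disjoint paths of length at most $L$.*

**Proof.** The length of an ear plus the level of either end is at most $L$. This gives the length bound.

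The two routes of a new inner node are disjoint because $Q_y$ and $Q_z$ have different colours. Apart from its ends, the new route of $y$ consists of new nodes and of terminals of colour $c(z)\notin C(y)$. So it is a path disjoint from the earlier routes of $y$. The same holds for $z$.

There is no loop, since no terminal is compatible with itself. Every dart leaving a terminal starts a route, except the dart from $u$ to $w$. Parallel edges between terminals would therefore give two routes of one terminal through a common inner node. Finally, no edge is ever added at $s$. ■

**Lemma 8.** *Suppose that stages $1,\dots,i$ have been completed, where $i\le L-2$. Then there are $b_i$ ears. If the nodes discarded in step 2 are included, there are $a_{i+1}$ terminals of level at most $i+1$.*

**Proof.** We use induction on $i$, starting from the $a_1$ terminals of level 1. The number of slots created at levels at most $i$ is $ha_1=\sigma_1-\varepsilon$ if $i=1$, and $qa_i+d=\sigma_i$ otherwise. All of them have been used. Every ear uses two of them, except that an exceptional ear of stage $i$ uses one. So there are $b_i$ ears.

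Along an ear of stage $j$, the levels rise from both ends towards the value $(L+j)/2$. If both ends have level at most $i$, the number of inner nodes of level $i+1$ is therefore two when $j>2i+2-L$, one when $j=2i+2-L$, and zero otherwise. An exceptional ear of stage $i$ has one such node if $i<L-2$, and none if $i=L-2$.

In every case, this number is obtained from the number of slots of level at most $i$ used by the ear by subtracting one if $j\le2i+2-L$, and one more if $j\le2i+1-L$. Sum over the ears, and add $\varepsilon$ for the node $w$ when $i=1$. The result is the right-hand side of (2.5). ■

### 3.3. Existence of the Ears

**Lemma 9.** *Suppose that every ear built so far belongs to a stage before $i$ or is a regular ear of stage $i$. Then each terminal is incompatible with at most $14h^i$ terminals of level $i$.*

**Proof.** In the tree of descents, a terminal has at most $h$ children, except that $u$ may have $h+1$. So a given colour $\gamma$ is carried by at most $\kappa=2h^{i-1}$ terminals of level $i$. It is carried by at most $2\kappa$ terminals of level at most $i$, and by at most $2\kappa/h$ of level less than $i$.

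A terminal $v$ of level $i$ can have $\gamma\in C(v)$ in three ways.

- We have $c(v)=\gamma$. This accounts for at most $\kappa$ terminals.
- The terminal $v$ is an end of an ear whose other end has colour $\gamma$. All ends have level at most $i$, so this accounts for at most $2h\kappa$ terminals.
- The terminal $v$ is an inner node of an ear with an end of colour $\gamma$. Such an ear belongs to a stage before $i$, and all but at most one of these ears have both ends of level less than $i$. So there are at most $2\kappa+1$ of them, containing at most $4\kappa+2\le5\kappa$ inner nodes of level $i$.

Given a terminal $y$, apply this with $\gamma=c(y)$. In addition, at most $k\kappa$ terminals of level $i$ have their colour in $C(y)$. The total is at most $(3h+7)\kappa\le14h^i$. ■

**Lemma 10.** *If stage $i$ begins with $n\ge120h^i$ terminals of level $i$, then its first step can be carried out, and it produces at least $hn/5$ regular ears.*

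**Proof.** The stage begins with at least $qn-1>56h^{i+1}$ free slots of level $i$, since $q\ge h/2$.

Suppose that some regular ears have been added and two free slots of level $i$ remain, at $y$ and $z$, possibly with $y=z$. We show how to increase the number of ears. Let $B$ be the set of terminals of level $i$ that are incompatible with $y$ or with $z$. By Lemma 9, $|B|\le28h^i$, so the terminals of $B$ began the stage with at most $28h^{i+1}$ free slots.

If a terminal of level $i$ outside $B$ has a free slot, join it to $y$. Otherwise the ears of this stage use more slots outside $B$ than inside $B$, so one of them has both ends $y',z'$ outside $B$. Delete that ear. This only shrinks the sets $C(\cdot)$, so the remaining ears could have been added without it. Now add ears between $y$ and $y'$ and between $z$ and $z'$. The second pair is still compatible after the first ear is added, even when $y=z$, because $c(y')\ne c(z')$.

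We continue until at most one slot is free. The number of ears is then at least $(qn-2)/2\ge hn/4-1\ge hn/5$. ■

**Proof of Theorem 6.** We show by induction that every stage can be completed. Put $\eta_i=n_i/(dh^{i-1})$, where $n_i=a_i-a_{i-1}$ as before. Then $\eta_1\ge3/4$.

Consider a completed stage $t\le L-3$. By Lemma 8, the values $b_j$ with $j\le t$ are nonnegative. So for $1\le j\le t$ we have $n_j\le\sigma_{j-1}$, by (2.5) and $n_1\le d=\sigma_0$. Since $\sigma_j=qn_j+\sigma_{j-1}$, this gives
$$hn_j\le\sigma_j\le h\sigma_{j-1},\qquad\text{and hence}\qquad b_j\le\sigma_j\le dh^j .$$
Substituting in (2.5) yields $n_{t+1}\ge hn_t-2dh^{2t+2-L}$. Also, every regular ear of stage $t$ contains a node of level $t+1$, and there are at least $hn_t/5$ such ears by Lemma 10. Therefore
$$\eta_{t+1}\ge\eta_t-2h^{t+2-L}\qquad\text{and}\qquad \eta_{t+1}\ge\eta_t/5. \tag{3.1}$$

Now let $i\le L-2$, and suppose that the stages before $i$ are complete. We have $\sum_{t\le L-6}2h^{t+2-L}\le1/4$. Use the first inequality of (3.1) for $t\le L-6$, and the second for the at most three remaining values of $t<i$. This gives $\eta_i\ge1/250$, that is,
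$$n_i\ge800kh^{i-1}\ge120h^i .$$
By Lemma 10, step 1 can be carried out. It produces at least $160kh^i\ge120h^{i+1}+4h^i$ regular ears, each containing a node of level $i+1$.

As $r\le4h^{L-2}$, step 2 is possible, and at least $120h^{i+1}$ terminals of level $i+1$ remain after it. Each of them has a free slot. Lemma 9, applied to level $i+1$, shows that step 3 is possible. The same count for $i=L-2$ allows us to apply Lemma 10 in stage $L-1$.

By Lemma 8, the final graph has $\Phi_\varepsilon(d)-r=p$ terminals. At most one slot is free, and the degree sum is $kp+d$ minus the number of free slots. Since $kp+d$ is even, no slot is free. So the graph has $(kp+d)/2$ edges and every terminal has $k$ routes. By Lemma 7, these are the required paths.

Finally, if $\varepsilon=1$, the edge $uw$ lies on no ear. A route can thus use it only within a descent, which then ends with $w,u,s$. ■

**Proof of Theorem 1.** Theorem 5, with $V_i=\{t_i\}$ for $i\ge1$, gives the lower bound. Let $d=d(p)$. Then $d\ge2p/M\ge2\cdot10^5k$. By the minimality of $d$ and Lemma 2, we have $p>\Phi_0(d-2)>Md/2-5M/4$. Hence
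$$\Phi_\varepsilon(d)-p<5M/4<4h^{L-2}\qquad(\varepsilon=0,1). \tag{3.2}$$
Theorem 6 with $\varepsilon=0$ now gives a solution with $f(p)$ edges. ■

Since Theorem 5 needs only the edge-failure requirement, this also proves the two variants mentioned after Theorem 1.

## 4. Facets of the kNHNDP Polytope

In this section $G$ is complete, the demands are $\{s,t_1\},\dots,\{s,t_p\}$, and $p\ge10^5kM$. The sets $E$ and $E\setminus\{e\}$, $e\in E$, are all solutions, so $P_k(G,L)$ has full dimension.

**Theorem 11.** *Under these assumptions, let $V_i=\{t_i\}$ for $i=1,\dots,p$, and let $V_0$ consist of the remaining nodes. Inequality (2.9) defines a facet of $P_k(G,L)$ if and only if*
$$p\le\Phi_1(d(p)).$$
*For even $k$, this condition is*
$$M\lceil p/M\rceil-p\ \ge\ W .$$

**Proof.** Let $d=d(p)$. For even $k$ we have $d=2\lceil p/M\rceil$, so the two conditions agree by Lemma 2.

*Necessity.* Suppose that $p>\Phi_1(d)$, and let $F$ be a solution that satisfies (2.9) with equality. Contracting $V_0$ as in the proof of Theorem 5 gives an admissible multigraph with $(kp+d)/2$ edges. By Lemmas 3 and 4, none of its terminals has degree greater than $k$. So the face defined by (2.9) also lies in the hyperplane $x(\delta(t_1))=k$. This hyperplane differs from that of (2.9), and the face is not a facet.

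*Sufficiency.* Suppose that $p\le\Phi_1(d)$. By (3.2), Theorem 6 applies with $\varepsilon=1$. It gives a solution $F$ on $\{s,t_1,\dots,t_p\}$ with $f(p)$ edges and a distinguished edge $uw$. After relabelling, $(u,w)$ can be any ordered pair of distinct destinations.

Let $\alpha^Tx=\beta$ be an equation that holds on the face. Adding an edge inside $V_0$ to $F$ keeps it on the face, so $\alpha$ vanishes on such edges.

Every chosen path through $uw$ ends with $w,u,s$, and each destination has at most one such path. Hence
$$(F\setminus\{uw\})\cup\{ws\}\qquad\text{and}\qquad(F\setminus\{uw\})\cup\{wz,zs\}\quad(z\in V_0\setminus\{s\})$$
are solutions, and they lie on the face. It follows that
$$\alpha(uw)=\alpha(ws)=\alpha(wz).$$
Exchanging $u$ and $w$ gives $\alpha(us)=\alpha(uw)=\alpha(ws)$. As $u$ and $w$ are arbitrary, $\alpha$ is constant on $\delta(V_0,\dots,V_p)$. Thus $\alpha^Tx=\beta$ is a multiple of the equation given by (2.9), and the face is a facet. ■

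Setting $k=2$ formally in (1.2) gives $\tau_m=m-1$, $M=L$ and $W=1$. Inequality (2.9) then becomes (1.1), and the facet condition becomes $L\nmid p$. For $L=3$ this is the condition of [3, Theorem 19].

## 5. Numerical Values

Table 1 lists $M$, with $W$ in parentheses for even $k$.

Table 1: Values of $M$ and $W$

| $k$ | $L=3$ | $L=4$ | $L=5$ | $L=6$ | $L=7$ | $L=8$ |
|---|---|---|---|---|---|---|
| 3 | 4 | 8 | 15 | 29 | 55 | 107 |
| 4 | 5 (2) | 14 (5) | 38 (13) | 110 (37) | 317 (106) | 938 (313) |
| 5 | 6 | 22 | 80 | 312 | 1216 | 4832 |
| 6 | 7 (3) | 32 (13) | 147 (59) | 722 (289) | 3547 (1419) | 17672 (7069) |

**Three hops.** For $L=3$ we have $\Phi_0(d)=\lfloor(k+1)d/2\rfloor$. So for every $k\ge3$, inequality (2.9) reads
$$x(\delta(V_0,\dots,V_p))\ge\Big\lceil\frac{kp}2+\frac p{k+1}\Big\rceil .$$
In the setting of Theorem 11, with $k$ even, it defines a facet exactly when $p \bmod (k+1)\in\{1,\dots,k/2+1\}$.

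**The extra edge for odd $k$.** Take $k=3$ and $L=9$, so that $M=415/2$. For $d\equiv3\pmod4$, recurrence (2.1) gives $\Phi_0(d)=(415d-5)/4$. Hence $f(p)=\lceil3p/2+p/M\rceil+1$ whenever $p\equiv311\pmod{830}$. Both alternatives in Theorem 1 therefore occur.

**Comparison with the Moore count.** If all terminals have degree $k$, each edge at the root starts at most $1+h+\dots+h^{L-1}$ paths of length at most $L$, and $kp$ such paths are needed. This gives the bound with $M$ replaced by $2(1+h+\dots+h^{L-1})/k$. That value is exact for $k=2$, but for $k=3$ and $L=8$ it is 170 instead of 107. The difference comes from (2.7): the paths required by terminals near the root force cycles to close early.

**The threshold on $p$.** Every solution has at least $k(p+1)/2$ edges, while $d(p)<2p/M+4$. So the optimum exceeds $f(p)$ whenever $p\le(k-4)M/2$. For $k\ge5$, the threshold in Theorem 1 is thus best possible up to an absolute constant factor.

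## 6. Conclusion

For all $k,L\ge3$ and $p\ge10^5kM$, we have determined the minimum size of a rooted network with $k$ node-disjoint paths of at most $L$ hops to each of $p$ destinations. The resulting rooted partition inequalities are valid for every $p$. For complete graphs with $p\ge10^5kM$, we have also characterized when the inequality that isolates every destination defines a facet.

Below this threshold only the lower bound is proved, and we have not tried to optimize the constant $10^5$. It remains open whether the optimum equals $\max\{f(p),\lceil k(p+1)/2\rceil\}$ for all $p\ge k$, and what the answer is when every pair of nodes is a demand.
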